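# Sharp Growth Conditions for Quasi-P$_*$-Maps, P$(\tau,\alpha,\beta)$-Maps, and Strictly Feasible Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Isac proved that a strictly feasible complementarity problem is solvable when its function is a continuous quasi-P$_*$-map or P$(\tau,\alpha,\beta)$-map. In both classes, $\tau$ is a constant. We let this constant and an additive error term be nondecreasing functions $\tau(r)$, $\alpha(r)$ of the distance from the origin. In each dimension $n\ge2$, we determine exactly when all continuous, strictly feasible problems of the resulting classes are solvable. For the first class, the condition is $\liminf_{r\to\infty}[\tau(r)+\alpha(r)]/r=0$. For the second, it is an integral test, which reduces to $\int^\infty dr/[1+\tau(r)]=\infty$ when $\alpha(r)=O(r^\beta)$, $\beta<1$. The existence assertions hold for variational inequalities over finite-dimensional products of closed convex sets. We also show that a differentiable map on such a product is a P$_*$-map with constant $\kappa$ if all its Jacobians are P$_*$-matrices with constant $\kappa$. This yields a sharp solvability test involving only the Jacobian and strict feasibility.

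**Key Words.** Nonlinear complementarity problems, variational inequalities, quasi-P$_*$-maps, P$(\tau,\alpha,\beta)$-maps, strict feasibility, exceptional family of elements.

## 1. Introduction

For a continuous map $f:R^n_+\to R^n$, the complementarity problem asks for a point $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0. \tag{1}$$

More generally, let $K=K_1\times\dots\times K_m\subset R^n$, where each $K_i\subset R^{n_i}$ is nonempty, closed, and convex, and let $f:K\to R^n$ be continuous. The partitioned variational inequality asks for $x\in K$ with

$$f(x)^T(y-x)\ge0,\qquad\text{for all }y\in K. \tag{2}$$

Problem (1) is the case $n_i=1$, $K_i=R_+$. We call (2) strictly feasible if there is $u\in K$ such that $f(u)^Th>0$ for every nonzero $h$ in the recession cone of $K$. For (1), this means $u\ge0$ and $f(u)>0$.

Strict feasibility implies solvability under several forms of generalized monotonicity. Karamardian (Ref. 1) proved this for pseudomonotone complementarity problems; see Crouzeix (Ref. 2) for variational inequalities. Hadjisavvas and Schaible (Ref. 3) treated quasimonotone maps. Zhao and Han (Ref. 4) treated P$_*$-maps, the nonlinear version of the P$_*$-matrices of Ref. 5. Zhao and Isac (Ref. 6, Theorems 2.1 and 3.1) extended these results for (1) to quasi-P$_*$-maps and P$(\tau,\alpha,\beta)$-maps. Later work concerns interior-point paths for these two classes (Ref. 7), the equivalence of strict feasibility with a nonempty bounded solution set for P$_*$-maps (Ref. 8), and P$_*$-maps on products of convex sets (Ref. 9, Section 3.5). In all these P$_*$-type conditions, a single constant must serve on the whole unbounded domain. This is restrictive, since the constant of a nonlinear map may be finite on every ball and yet grow with the radius.

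Here we find exactly how much growth can be allowed. Subscripts denote blocks, $|\cdot|$ is the Euclidean norm, and $\|x\|=\max_i|x_i|$. Put

$$d_i(x,y)=(x_i-y_i)^T[f_i(x)-f_i(y)],$$

$$P(x,y)=\sum_i\max\{d_i(x,y),0\},\qquad N(x,y)=\sum_i\max\{-d_i(x,y),0\}.$$

Throughout, $\tau,\alpha:R_+\to R_+$ are nondecreasing functions. We study the inequality

$$N(x,y)\le[1+\tau(r)]P(x,y)+\alpha(r),\qquad r=\max\{\|x\|,\|y\|\}. \tag{3}$$

It remains true if $r$ is increased. A P$_*$-map with constant $\kappa$ is a map satisfying (3) for all pairs, with $\tau\equiv\kappa$ and $\alpha\equiv0$.

Suppose first that (3) is required only for pairs which violate quasimonotonicity. We show that all continuous, strictly feasible problems of this class are solvable if and only if

$$\liminf_{r\to\infty}\,[\tau(r)+\alpha(r)]/r=0. \tag{Q}$$

If (3) is required for all pairs, the exact condition is

$$\int_{E_\varepsilon}\frac{dr}{1+\tau(r)}=\infty\ \text{ for every }\varepsilon>0,\qquad E_\varepsilon=\{r\ge1:\alpha(r)[r+\tau(r)]\le\varepsilon r^2\}. \tag{H}$$

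In both cases, sufficiency is proved for (2), and necessity is shown by examples of the form (1) in every dimension $n\ge2$. With the error terms of Ref. 6, condition (H) admits $\tau(r)\sim r\log r$ and excludes $\tau(r)\sim r(\log r)^p$ for $p>1$. It resembles the integral condition in the Hadamard global inversion theorem (Ref. 10).

As in Ref. 6, we exclude an exceptional family of elements, a concept due to Isac, Bulavski, and Kalashnikov (Ref. 11). The argument of Ref. 6 compares this family with one fixed strictly feasible point. Such a comparison suffices under (Q), but gives no contradiction once $\tau$ grows linearly. Our main step is to move the comparison point, through finitely many auxiliary variational inequalities, until none of the products $d_i$ is positive. Condition (H) keeps the moving point bounded.

Section 2 deals with (Q), and Section 3 with (H). Section 4 shows that the P$_*$-property is local and deduces the Jacobian test. Section 5 contains final remarks.

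## 2. Quasi-P$_*$-Maps with Growing Parameters

This section gives the exact range of the first existence theorem of Ref. 6.

**Definition 2.1.** A map $f:K\to R^n$ is a quasi-P$_*[\tau,\alpha]$-map if (3) holds for all $x,y\in K$ such that

$$a:=f(y)^T(x-y)>0\qquad\text{and}\qquad b:=f(x)^T(y-x)>0. \tag{4}$$

Note that $a+b=N(x,y)-P(x,y)$.

**Remark 2.1.** In Ref. 6, where the blocks are scalar, $f$ is a quasi-P$_*$-map if there is a constant $\tau_0\ge0$ such that $a>\tau_0P(x,y)$ implies $b\le0$. For such a map, (4) gives $a\le\tau_0P$ and, by symmetry, $b\le\tau_0P$. Hence it is a quasi-P$_*[2\tau_0,0]$-map. Conversely, a quasi-P$_*[\tau,0]$-map satisfies the implication of Ref. 6 with $\tau(r)$ in place of $\tau_0$. Thus constant $\tau$ and $\alpha\equiv0$ give precisely the quasi-P$_*$-maps.

The only topological tool that we need is the following.

**Lemma 2.1.** See Ref. 12. If $B\subset R^n$ is nonempty, compact, and convex, and $F:B\to R^n$ is continuous, then there is $w\in B$ with $F(w)^T(y-w)\ge0$ for all $y\in B$.

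On a product set, such an inequality holds in each block separately, because the blocks of $y$ can be varied one at a time.

**Theorem 2.1.**

(i) Assume (Q). If $f$ is a continuous quasi-P$_*[\tau,\alpha]$-map and (2) is strictly feasible, then (2) has a solution.

(ii) If (Q) fails, then for every $n\ge2$ there is a continuous quasi-P$_*[\tau,\alpha]$-map on $R^n_+$ for which (1) is strictly feasible and has no solution.

**Proof.** (i) We adapt the usual level set estimate for P$_*$-problems (Ref. 5). Let $u$ be strictly feasible and $v=f(u)$. For $t\ge1$, the closed convex set

$$K^t=\{x\in K:v^T(x-u)\le t\}$$

has no nonzero recession direction, so it is compact. If $x\in K^t$, then $u+(x-u)/t\in K^1$. Hence there is $c>0$ such that $\|x\|\le ct$ for all $t\ge1$ and $x\in K^t$. Moreover,

$$\Gamma=\max_{x\in K}v^T(u-x)=\sum_i\max_{x_i\in K_i}v_i^T(u_i-x_i)$$

is finite, and each term of the sum is nonnegative. By (Q), we can fix $t\ge1$ with

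$$t>\Gamma\tau(ct)+\alpha(ct). \tag{5}$$

Lemma 2.1 gives $x\in K^t$ which minimizes $y\mapsto f(x)^Ty$ over $K^t$. The point $u$ satisfies the constraint $v^T(y-u)\le t$ strictly. So there is a Lagrange multiplier $\mu\ge0$ with $\mu[t-v^T(x-u)]=0$ and

$$[f_i(x)+\mu v_i]^T(y_i-x_i)\ge0,\qquad\text{for all }i\text{ and }y_i\in K_i. \tag{6}$$

If $\mu=0$, then $x$ solves (2).

Suppose that $\mu>0$. Then $f(u)^T(x-u)=t>0$, and (6) gives $f(x)^T(u-x)\ge\mu t>0$. So (3) applies to $x,u$. By (6),

$$d_i(x,u)\le(1+\mu)v_i^T(u_i-x_i).$$

Therefore $P(x,u)\le(1+\mu)\Gamma$, and

$$(1+\mu)t\le N(x,u)-P(x,u)\le(1+\mu)\Gamma\tau(ct)+\alpha(ct).$$

This contradicts (5).

(ii) Choose $\varepsilon>0$ and $R\ge1$ such that $\max\{\tau(r),\alpha(r)\}\ge2\varepsilon r$ for $r\ge R$. Define

$$\varphi(s)=\min\{1,\max\{-1,s-R-1\}\},\qquad f(x)=\frac{(\varepsilon\varphi(x_2),1,\dots,1)^T}{1+x_1}.$$

Every $x\ge0$ with $x_2=R+2$ is strictly feasible. A solution would have $x_2=0$, since $f_2>0$, and then $f_1(x)<0$. So there is no solution.

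Let $x,y$ satisfy (4). By symmetry, assume $x_1\ge y_1$. Direct calculation gives

$$(1+y_1)a+(1+x_1)b=\varepsilon(x_1-y_1)[\varphi(y_2)-\varphi(x_2)].$$

Thus $\varphi(y_2)>\varphi(x_2)$, so $y_2>x_2$ and $r\ge y_2>R$. It follows also that

$$a+b\le\frac{\varepsilon(x_1-y_1)\min\{2,y_2-x_2\}}{1+y_1}.$$

On the other hand,

$$P(x,y)\ge d_2(x,y)=\frac{(y_2-x_2)(x_1-y_1)}{(1+x_1)(1+y_1)}.$$

Since $x_1-y_1\le r$ and $1+x_1\le2r$, we obtain

$$N-P=a+b\le2\varepsilon r\min\{1,P\}\le\tau(r)P+\alpha(r),$$

which is (3). □

By Remark 2.1, part (i) contains Theorem 2.1 of Ref. 6. The solution set need not be bounded, as the quasimonotone function $f(x)=\max\{1-x,0\}$ on $R_+$ shows.

## 3. P$(\tau,\alpha,\beta)$-Maps with Growing Parameters

We now impose (3) on all pairs and show that (Q) can then be relaxed to (H).

**Definition 3.1.** A map $f:K\to R^n$ is a P$_*[\tau,\alpha]$-map if (3) holds for all $x,y\in K$.

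**Remark 3.1.** A P$(\tau_0,\alpha_0,\beta)$-map in the sense of Ref. 6 has scalar blocks and satisfies

$$(1+\tau_0)\max_id_i(x,y)+\min_id_i(x,y)\ge-\alpha_0|x-y|^\beta,$$

with constants $\tau_0,\alpha_0\ge0$ and $0\le\beta<1$. Each $-d_i$ is then at most $(1+\tau_0)P+\alpha_0|x-y|^\beta$. So the map is a P$_*[\tau,\alpha]$-map with

$$\tau\equiv n(1+\tau_0)-1,\qquad\alpha(r)=n\alpha_0(2\sqrt n\,r)^\beta.$$

**Theorem 3.1.**

(i) Assume (H). If $f$ is a continuous P$_*[\tau,\alpha]$-map and (2) is strictly feasible, then (2) has a solution. If also $\alpha(r)/r\to0$, the solution set is compact.

(ii) If (H) fails, then for every $n\ge2$ there is a continuous P$_*[\tau,\alpha]$-map on $R^n_+$ for which (1) is strictly feasible and has no solution.

The proof requires three lemmas. The first puts (H) into a discrete form.

**Lemma 3.1.** Assume (H). Then $\liminf_{r\to\infty}\alpha(r)/r=0$. Moreover, for any positive $R,A,\sigma$, there are $r_1,\dots,r_p$ with $r_1\ge2R$, $r_{k+1}\ge2r_k$, and

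$$\sum_{k=1}^p\frac{r_k}{1+\tau(r_k)}\ge A,\qquad\sum_{k=1}^p\frac{1+\alpha(r_k)}{r_k}\le\sigma.$$

**Proof.** Put $\delta(r)=r/[r+\tau(r)]$. For $r\ge1$,

$$\tfrac12\min\Big\{1,\frac r{1+\tau(r)}\Big\}\le\delta(r)\le\min\Big\{1,\frac r{1+\tau(r)}\Big\}. \tag{7}$$

On $E_\varepsilon$, we have $\alpha(r)/r\le\varepsilon\delta(r)\le\varepsilon$. Each $E_\varepsilon$ is unbounded, which proves the first assertion.

Take $\varepsilon=\sigma/[2(A+1)]$. For each integer $l\ge0$ such that $E_\varepsilon\cap[2^l,2^{l+1})$ is nonempty, choose a point $s_l$ of this set at which $1/(1+\tau)$ is at least half its supremum over the set. The integral of $1/(1+\tau)$ over the set is at most $2s_l/[1+\tau(s_l)]$. By (H) and (7), $\sum_l\delta(s_l)=\infty$.

The series still diverges over the even $l$ or over the odd $l$. In that subsequence, each point is at least twice the preceding one. Discard the points below $\max\{2R,4/\sigma\}$ and call the others $r_1,r_2,\dots$. Let $p$ be the first index with $\sum_{k\le p}\delta(r_k)\ge A$. The first required inequality follows from (7). Since $\sum_{k\le p}\delta(r_k)\le A+1$, we also have

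$$\sum_{k\le p}\frac{1+\alpha(r_k)}{r_k}\le\frac2{r_1}+\varepsilon(A+1)\le\sigma.\qquad\square$$

In the next two lemmas, $f$ is a continuous P$_*[\tau,\alpha]$-map, $u$ is strictly feasible, and $v=f(u)$. Let $C_i$ be the recession cone of $K_i$. By compactness of the unit sphere, there is $\gamma>0$ with

$$v_i^Th\ge\gamma|h|,\qquad\text{for all }i\text{ and }h\in C_i. \tag{8}$$

Fix a nonempty set $J\subset\{1,\dots,m\}$ and numbers $L\ge0$ and $M\ge\max\{1,\|u\|\}$. Consider a point $x\in K$ with

$$|x_i|\le M,\qquad\text{for }i\notin J. \tag{9}$$

For $i\notin J$, let $e_i$ be a unit vector with $x_i-u_i=|x_i-u_i|e_i$. Writing $[\cdot,\cdot]$ for a segment, put

$$Z=\{z:\ z_i\in u_i+C_i\text{ for }i\in J,\ \ z_i\in[u_i,x_i]\text{ for }i\notin J\}\subset K.$$

**Definition 3.2.** Let $z\in Z$. A block $i\notin J$ is *settled* at $z$ if $z_i=x_i$ or $e_i^Tf_i(z)\ge L$. The point $z$ has *margin* $b$ if

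$$f_i(z)^Th\ge b\,v_i^Th,\qquad\text{for all }i\in J\text{ and }h\in C_i.$$

The point $u$ has margin 1, and a point with margin $b$ has every smaller margin. We settle the blocks one at a time while preserving the earlier ones, in the spirit of principal pivoting (Ref. 13). Each step uses up a little of the margin.

**Lemma 3.2.** Let $z\in Z$ have margin $b$, let $S$ be a set of blocks settled at $z$, and let $j\notin J\cup S$. Let $\theta>0$ and $r\ge2\max\{M,\|z\|\}$, and put

$$\eta=4[1+\alpha(r)]/(\gamma r).$$

Then there is $w\in Z$, with $\|w\|\le r$ and $w_j\in[z_j,x_j]$, such that:

(a) the blocks of $S$ are settled at $w$;

(b) $w$ has margin $b-\eta-\theta|w_j-z_j|$;

(c) either $w_j=x_j$, or $e_j^T[f_j(w)-f_j(z)]\ge\gamma\theta r/(4[1+\tau(r)])$.

**Proof.** Let $B$ be the product of the sets

$$B_i=\begin{cases}\{w_i\in z_i+C_i:|w_i-z_i|\le r/2\},&i\in J,\\ [z_i,x_i],&i\in S\cup\{j\},\\ \{z_i\},&\text{otherwise.}\end{cases}$$

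It is a compact convex subset of $Z$, and its points have norm at most $r$. For $w\in B$, put

$$s(w)=|w_j-z_j|,\qquad\ell(w)=\max_{i\in J}|w_i-z_i|,$$

and define the continuous map

$$F_i(w)=\begin{cases}f_i(w)-[b-\eta-\theta s(w)]v_i,&i\in J,\\ f_i(w)-Le_i,&i\in S,\\ [\ell(w)-r/4]e_j,&i=j,\\ 0,&\text{otherwise.}\end{cases}$$

By Lemma 2.1, there is $w\in B$ with

$$F_i(w)^T(y_i-w_i)\ge0,\qquad\text{for all }i\text{ and }y_i\in B_i. \tag{10}$$

Write $s=s(w)$, $\ell=\ell(w)$, and $\Delta=e_j^T[f_j(w)-f_j(z)]$.

Let $i\in S$. If $w_i\ne x_i$, then (10) with $y_i=x_i$ gives $e_i^Tf_i(w)\ge L$. This proves (a). If $w_i\ne z_i$, then (10) with $y_i=z_i$ gives $e_i^Tf_i(w)\le L$. In that case $z_i\ne x_i$, so $e_i^Tf_i(z)\ge L$. Hence $d_i(w,z)\le0$ for every $i\in S$.

Let $i\in J$. Since $w_i-z_i\in C_i$, inequality (10) with $y_i=z_i$, the margin of $z$, and (8) give

$$d_i(w,z)\le-(\eta+\theta s)v_i^T(w_i-z_i)\le-\gamma(\eta+\theta s)|w_i-z_i|.$$

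Finally, $d_j(w,z)=s\Delta$, and all remaining products vanish. Thus (3) yields

$$\gamma(\eta+\theta s)\ell\le[1+\tau(r)]\,s\max\{\Delta,0\}+\alpha(r). \tag{11}$$

*Case 1: $\ell<r/4$.* Inequality (10) with $y_j=x_j$ forces $w_j=x_j$.

*Case 2: $\ell\ge r/4$.* By (11) and the definition of $\eta$,

$$1+\gamma\theta sr/4\le[1+\tau(r)]\,s\max\{\Delta,0\}.$$

Hence $s>0$ and $\Delta\ge\gamma\theta r/(4[1+\tau(r)])$. Since $s>0$, inequality (10) with $y_j=z_j$ gives $\ell\le r/4$.

In both cases, (c) holds and $\ell<r/2$. So, for $i\in J$ and $h\in C_i$, the point $w_i+th$ belongs to $B_i$ when $t>0$ is small. By (10), $F_i(w)^Th\ge0$, which is (b). □

**Lemma 3.3.** Assume (H). There is a number $R$ such that, for every $x\in K$ satisfying (9), some $z\in K$ with $\|z\|\le R$ satisfies

$$f_i(z)^Th\ge(\gamma/2)|h|,\qquad\text{for }i\in J,\ h\in C_i, \tag{12}$$

$$z_i\in[u_i,x_i],\quad f_i(z)^T(x_i-z_i)\ge L|x_i-z_i|,\qquad\text{for }i\notin J. \tag{13}$$

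**Proof.** List the blocks outside $J$ as $j_1,\dots,j_q$, and put $\theta=1/(8mM)$. We prove the following for $l=0,\dots,q$. There is $R_l\ge M$, independent of $x$, and there is a point of $Z$ with norm at most $R_l$ and margin $1-l/(2m)$ at which $j_1,\dots,j_l$ are settled.

For $l=0$, take $u$ and $R_0=M$. Suppose that the assertion holds for some $l<q$, and put

$$G=\max\{|f(y)|:y\in K,\ \|y\|\le R_l\}.$$

Apply Lemma 3.1 with

$$R=R_l,\qquad A=4(L+G+1)/(\gamma\theta),\qquad\sigma=\gamma/(16m).$$

The resulting radii $r_1,\dots,r_p$ do not depend on $x$.

Starting at the point given by the induction hypothesis, apply Lemma 3.2 successively with $r=r_1,\dots,r_p$, taking $S=\{j_1,\dots,j_l\}$ and $j=j_{l+1}$. Stop earlier if block $j$ reaches $x_j$. Each application is permitted, because $r_1\ge2R_l$, the $k$th step produces a point of norm at most $r_k$, and $r_{k+1}\ge2r_k$.

The blocks of $S$ remain settled. If block $j$ never reaches $x_j$, then by (c) the final value of $e_j^Tf_j$ is at least $-G+\gamma\theta A/4>L$. So $j$ is settled at the final point in either case.

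Block $j$ moves in one direction along a segment of length at most $2M$. Hence the total loss of margin is at most

$$2M\theta+4\sigma/\gamma=1/(2m).$$

The assertion therefore holds for $l+1$, with $R_{l+1}=r_p$.

For $l=q$, the point has margin $1/2$, and all blocks outside $J$ are settled. This gives (12) and (13), with $R=R_q$. □

**Proof of Theorem 3.1.** (i) We first exclude the following kind of exceptional family: a sequence $x^k\in K$, with $r_k=\|x^k\|\to\infty$ and $\alpha(r_k)/r_k\to0$, such that

$$f_i(x^k)^T(y_i-x^k_i)\ge0,\qquad\text{for all }i\text{ and all }y_i\in K_i\text{ with }|y_i|\le r_k. \tag{14}$$

Suppose that such a sequence exists. After passing to a subsequence, there is a nonempty set $J$ such that $x^k_i$ is bounded for $i\notin J$, while

$$|x^k_i|\to\infty,\qquad x^k_i/|x_i^k|\to h_i\in C_i,\qquad\text{for }i\in J.$$

Choose $M$ so that all $x^k$ satisfy (9), and take $L=0$. Lemma 3.3, applied to each $x^k$, gives a bounded sequence $z^k$. We may assume that $z^k\to z^*$. The point $z^*$ also satisfies (12).

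For large $k$, we have $\|z^k\|\le r_k$, so (14) gives

$$d_i(x^k,z^k)\le-f_i(z^k)^T(x^k_i-z^k_i).$$

For $i\notin J$, the right-hand side is nonpositive by (13). For $i\in J$,

$$f_i(z^k)^T(x^k_i-z^k_i)/|x^k_i|\to f_i(z^*)^Th_i\ge\gamma/2.$$

For large $k$, the norm $r_k$ is attained in a block of $J$. Consequently,

$$P(x^k,z^k)=0,\qquad N(x^k,z^k)\ge\gamma r_k/4. \tag{15}$$

By (3), $\alpha(r_k)\ge\gamma r_k/4$, a contradiction.

Now use Lemma 3.1 to choose $r_k\to\infty$ with $r_k\ge\|u\|$ and $\alpha(r_k)/r_k\to0$. Lemma 2.1, applied on the product set $\{x\in K:\|x\|\le r_k\}$, gives a point $x^k$ of this set satisfying (14). By what we have proved, $\|x^k\|<r_k$ for some $k$. By convexity, this $x^k$ solves (2).

The solution set is closed. If $\alpha(r)/r\to0$, a sequence of solutions with norms tending to infinity would be a family of the excluded kind. So the solution set is then compact.

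(ii) The sets $E_\varepsilon$ increase with $\varepsilon$. Hence we can choose $\varepsilon\in(0,1]$ such that $1/(1+\tau)$ is integrable over $T=[0,1]\cup E_{16\varepsilon}$. Put

$$g(s)=-\int_{T\cap[s,\infty)}\frac{d\xi}{1+\tau(\xi)},\qquad\varphi(s)=\min\{s,2\}-1,$$

$$f(x)=\big(g(x_1)+\varepsilon\varphi(x_2),\ 1+x_2,\ 1,\dots,1\big)^T.$$

The function $g$ is continuous, nondecreasing, and nonpositive, and it tends to 0 at infinity. Points with $x_2=2$ and large $x_1$ are strictly feasible. A solution would have $x_2=0$, and hence $f_1(x)\le-\varepsilon$. So there is none.

It remains to verify (3). Let $s=x_1\ge y_1$, $D=s-y_1$, and $t=|x_2-y_2|$. Then $d_2=t^2$, $d_i=0$ for $i\ge3$, and

$$-d_1\le\varepsilon D\min\{2,t\}-D[g(s)-g(y_1)].$$

Since $s\le r$, it suffices to prove

$$X:=\varepsilon D\min\{2,t\}-[1+\tau(s)]t^2\le D[g(s)-g(y_1)]+\alpha(s). \tag{16}$$

Bounding the minimum by each of its entries and maximizing over $t$, we get

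$$X\le\min\Big\{2\varepsilon D,\ \frac{\varepsilon^2D^2}{4[1+\tau(s)]}\Big\}.$$

*Case 1: $s\ge1$ and $s\notin E_{4\varepsilon}$.* By (7) and $D\le s$,

$$\alpha(s)>4\varepsilon s\,\delta(s)\ge2\varepsilon\min\{s,\ s^2/[1+\tau(s)]\}\ge X.$$

*Case 2: $s<1$ or $s\in E_{4\varepsilon}$.* Then $[s/2,s]\subset T$, because every $\xi\ge1$ in this interval satisfies

$$\alpha(\xi)[\xi+\tau(\xi)]\le4\varepsilon s^2\le16\varepsilon\xi^2.$$

Thus $[s-D/2,s]\subset T\cap[y_1,s]$, and

$$D[g(s)-g(y_1)]\ge D^2/(2[1+\tau(s)])\ge X.$$

This proves (16) in both cases. □

**Corollary 3.1.** Suppose that $\int_1^\infty\alpha(r)r^{-2}dr<\infty$, as happens when $\alpha(r)=O(r^\beta)$ with $\beta<1$. Then (H) is equivalent to

$$\int_1^\infty\frac{dr}{1+\tau(r)}=\infty. \tag{17}$$

Under (17), every strictly feasible problem (2) with a continuous P$_*[\tau,\alpha]$-map has a nonempty compact solution set.

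**Proof.** By monotonicity, $\alpha(r)/r\le\int_r^\infty\alpha(s)s^{-2}ds\to0$. So every large $r\notin E_\varepsilon$ satisfies $\alpha(r)\tau(r)\ge\varepsilon r^2/2$, and hence

$$1/[1+\tau(r)]\le2\alpha(r)/(\varepsilon r^2).$$

The integral of $1/(1+\tau)$ over $[1,\infty)\setminus E_\varepsilon$ is therefore finite. This gives the equivalence, and Theorem 3.1 gives the rest. □

By Remark 3.1, the case of constant $\tau$ already contains Theorem 3.1 of Ref. 6.

**Remark 3.2.** Condition (H) also describes how the two parameters interact. Let $\tau(r)\sim r(\log r)^p$ and $\alpha(r)\sim r(\log r)^{-q}$, with $p,q\ge0$. If $q>p$, every $E_\varepsilon$ contains a half-line. If $q\le p$, then $E_\varepsilon$ is bounded for small $\varepsilon$. So (H) holds exactly when $p\le1$ and $q>p$.

The method also gives weighted central points. For constant parameters, related results are in Ref. 7.

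**Corollary 3.2.** Assume (H). Let $f$ be a continuous P$_*[\tau,\alpha]$-map on $R^n_+$ with scalar blocks, and let (1) be strictly feasible. Then, for every vector $\omega>0$, there is $x>0$ with $x_if_i(x)=\omega_i$ for all $i$.

**Proof.** By continuity, we may take $u>0$. Choose $r_k\to\infty$ with $\alpha(r_k)/r_k\to0$. Choose $\lambda_k\in(0,r_k)$ so small that $f_i<\omega_i/\lambda_k$ on $[0,r_k]^n$ for all $i$. Apply Lemma 2.1 on $[\lambda_k,r_k]^n$ to the map with components $f_i(x)-\omega_i/x_i$. No lower bound can be active at the resulting point $x^k$. Hence

$$f_i(x^k)\le\omega_i/x^k_i,\qquad\text{with equality if }x^k_i<r_k.$$

We are done if $\|x^k\|<r_k$ for some $k$.

Otherwise, select a subsequence, $J$, and $z^k$ as in the proof of Theorem 3.1, now with $L=\max_i\omega_i/u_i$. For $i\in J$, we have $f_i(x^k)\le\omega_i/x_i^k\to0$ and $f_i(z^k)\ge\gamma/2$. So $d_i(x^k,z^k)\le-\gamma x^k_i/4$ for large $k$.

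For $i\notin J$ and large $k$, we have $f_i(x^k)=\omega_i/x^k_i$. If $z^k_i>x^k_i$, then (13) gives $f_i(z^k)\le-L<f_i(x^k)$. If $z_i^k<x_i^k$, then $x_i^k>u_i$, so $f_i(x^k)\le L\le f_i(z^k)$. Thus $d_i(x^k,z^k)\le0$. We obtain (15) again, which contradicts (3). □

## 4. Case Where the Jacobian Is a P$_*$-Matrix

Inequality (3) involves distant pairs of points and may be hard to verify. We show here that, for $\alpha\equiv0$, a pointwise condition is enough.

For $\kappa\ge0$, let $\psi_\kappa(s)=s+\kappa\max\{s,0\}$. A map is a P$_*$-map with constant $\kappa$ exactly when $\sum_i\psi_\kappa(d_i(x,y))\ge0$ for all $x,y$. A matrix $A$ is a P$_*$-matrix with constant $\kappa$, relative to the given blocks, if

$$\sum_i\psi_\kappa\big(h_i^T(Ah)_i\big)\ge0,\qquad\text{for all }h\in R^n.$$

This is the normalization of Ref. 6; the interior-point literature usually writes $4\kappa$ for our $\kappa$.

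At interior points, the P$_*$-property passes from a differentiable map to its Jacobian by differentiation; see Ref. 14 for such properties of P$_*$-maps. We prove the converse, with the same constant. Its models are the theorems of Gale and Nikaido (Ref. 15) and of Moré and Rheinboldt (Ref. 16) for the P- and P$_0$-properties. The following lemma is a version without derivatives of the Gale–Nikaido theorem on inequalities. We write $\mathbf 1=(1,\dots,1)^T$.

**Lemma 4.1.** Let $G:[0,1]^q\to R^q$ be continuous. Suppose that, for each $t\in[0,1]^q$ and all sufficiently small $h\ge0$ with $h\ne0$ and $t+h\in[0,1]^q$, there is an index $i$ with

$$h_i>0,\qquad G_i(t+h)>G_i(t).$$

Then $G_i(\mathbf 1)\ge G_i(0)$ for some $i$.

**Proof.** Let $W$ consist of the points $t$ of the cube such that $G_i(t)\ge G_i(0)$ holds for at least one $i$, and for every $i$ with $t_i<1$. This set is closed and contains 0. Let $t$ maximize $\sum_it_i$ over $W$. It suffices to show that $t=\mathbf 1$.

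Suppose that $I=\{i:t_i<1\}$ is nonempty. For small $\rho>0$, apply Lemma 2.1 to $h\mapsto G(t+h)-G(t)$ on the simplex

$$\Big\{h\ge0:\ h_i=0\text{ for }i\notin I,\ \ \sum_ih_i=\rho\Big\}.$$

At the resulting $h$, every index with $h_i>0$ minimizes $G_i(t+h)-G_i(t)$ over $i\in I$. By hypothesis, this minimum is positive. Hence $G_i(t+h)>G_i(0)$ for all $i\in I$. So $t+h\in W$, contrary to the choice of $t$. □

**Theorem 4.1.** Let $f:K\to R^n$ be continuous and let $\kappa\ge0$. Suppose that, for every $y\in K$,

$$\liminf_{x\to y,\ x\in K\setminus\{y\}}\ \|x-y\|^{-2}\sum_i\psi_\kappa(d_i(x,y))\ge0. \tag{18}$$

Then $f$ is a P$_*$-map on $K$ with constant $\kappa$.

**Proof.** Suppose that $N:=N(x,y)>(1+\kappa)P(x,y)$ for some $x,y\in K$. Number the blocks so that $x_i\ne y_i$ exactly for $i\le q$. For $t\in[0,1]^q$, define $z(t)\in K$ by $z_i(t)=y_i+t_i(x_i-y_i)$ for $i\le q$, and $z_i(t)=y_i$ for $i>q$. For $i\le q$, put

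$$g_i(t)=(x_i-y_i)^Tf_i(z(t)).$$

Then

$$g_i(\mathbf 1)-g_i(0)=d_i(x,y),\qquad d_i(z(t+h),z(t))=h_i[g_i(t+h)-g_i(t)].$$

Define $p,\nu\in R^q_+$ by

$$p_i=\max\{d_i(x,y),0\}+2\varepsilon,\qquad\nu_i=\max\{-d_i(x,y),0\}.$$

Here $\varepsilon>0$ is so small that $P'=\sum_ip_i$ satisfies $(1+\kappa)P'<N$. Let

$$G(t)=g(t)-\frac{\nu^Tt}{N}\,p+\frac{p^Tt}{P'}\,\nu+\varepsilon t.$$

For every $i\le q$,

$$G_i(\mathbf 1)-G_i(0)=d_i(x,y)-p_i+\nu_i+\varepsilon=-\varepsilon<0.$$

So the hypothesis of Lemma 4.1 fails at some $t$. That is, there are arbitrarily small nonzero $h\ge0$, with $t+h$ in the cube, such that $h_i[G_i(t+h)-G_i(t)]\le0$ for all $i$. For these $h$,

$$d_i(z(t+h),z(t))\le\frac{\nu^Th}{N}\,p_ih_i-\Big(\frac{p^Th}{P'}\,\nu_ih_i+\varepsilon h_i^2\Big).$$

The function $\psi_\kappa$ is increasing, and $\psi_\kappa(a-b)\le(1+\kappa)a-b$ for $a,b\ge0$. Summing over $i$, we obtain

$$\sum_i\psi_\kappa\big(d_i(z(t+h),z(t))\big)\le(p^Th)(\nu^Th)\Big(\frac{1+\kappa}{N}-\frac1{P'}\Big)-\varepsilon|h|^2\le-\varepsilon|h|^2.$$

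Since $0<\|z(t+h)-z(t)\|\le|h|\,\|x-y\|$, this contradicts (18) at $z(t)$. □

**Corollary 4.1.** Let $f$ be differentiable on an open set containing $K$. Suppose that, for each $x\in K$, the Jacobian $f'(x)$ is a P$_*$-matrix with constant $\tau(\|x\|)$. Then $f$ is a P$_*[\tau,0]$-map on $K$. If (17) holds and (2) is strictly feasible, the solution set is nonempty and compact.

If (17) fails, then for every $n\ge2$ some continuously differentiable map satisfying this Jacobian condition on $R^n_+$ gives a strictly feasible problem (1) with no solution.

**Proof.** Fix $r$ and put $\kappa=\tau(r)$. Since $\psi_\kappa$ is Lipschitz continuous,

$$\sum_i\psi_\kappa(d_i(y+h,y))=\sum_i\psi_\kappa\big(h_i^T(f'(y)h)_i\big)+o(\|h\|^2).$$

So (18) holds on the product set $\{x\in K:\|x\|\le r\}$. Theorem 4.1, applied on this set, gives (3) with $\alpha\equiv0$. Corollary 3.1 gives the assertion on solutions.

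If (17) fails, put

$$\chi(s)=\int_{s-1}^s\frac{d\xi}{1+\tau(\max\{\xi,0\})},\qquad f(x)=\Big(x_2-1-\int_{x_1}^\infty\chi(s)\,ds,\ 1+x_2,\ 1,\dots,1\Big)^T.$$

The function $\chi$ is continuous and integrable at $+\infty$. For $x\ge0$, it satisfies $\chi(x_1)\ge1/[1+\tau(\|x\|)]$. Hence

$$h_1[\chi(x_1)h_1+h_2]+[1+\tau(\|x\|)]h_2^2\ge0,$$

which implies the Jacobian condition. Points with $x_1=0$ and large $x_2$ are strictly feasible. A solution would have $x_2=0$ and $f_1(x)<0$, so there is none. □

**Example 4.1.** On $R^2_+$, let

$$f(x)=(g(x_1)-x_2,\ x_2-1)^T,\qquad g(s)=\log\log(3+s).$$

Take $\tau(r)=(3+r)\log(3+r)=1/g'(r)$, which satisfies (17). Since

$$g'(x_1)h_1^2-h_1h_2+[1+\tau(\|x\|)]h_2^2\ge0,$$

and $(s,2)$ is strictly feasible for large $s$, Corollary 4.1 applies.

For large $r$, consider $y=(r/2,\ g(r/2)-1)$ and $x=(r,\ g(r)+1)$. Both numbers in (4) equal $r/2+O(g(r))$, so they are positive. Also, $d_1(x,y)=-r$ and $d_2(x,y)\to4$. If $f$ is a quasi-P$_*[\tilde\tau,\tilde\alpha]$-map, it follows that

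$$r\le5[1+\tilde\tau(r)]+\tilde\alpha(r),\qquad\text{for all large }r.$$

Thus $(\tilde\tau,\tilde\alpha)$ cannot satisfy (Q). By Remarks 2.1 and 3.1, $f$ is neither a quasi-P$_*$-map nor a P$(\tau_0,\alpha_0,\beta)$-map, for any choice of constants.

## 5. Final Remarks

The two existence theorems of Ref. 6 look parallel when the parameters are constant, but their exact ranges differ. Without an error term, linear growth of $\tau$, with any positive slope, permits unsolvable quasi-P$_*$ problems. When (3) holds for all pairs, solvability persists as long as the integral (17) diverges, and this can be checked from the Jacobian.

The necessity assertions concern whole classes of maps on the orthant with scalar blocks. An individual problem may be solvable when (Q) or (H) fails, and no growth condition is needed when $K$ is bounded. It would be interesting to characterize the unbounded product sets $K$ on which (H) remains necessary.
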